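# Optimal Support Identification by Fast Gradient Descent with Support Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated hard thresholding attains Nesterov's rate on a smooth convex loss with a weighted $\ell^0$ penalty, but only after an iteration $k_0$ at which the support stops changing. The known accelerated guarantees do not bound $k_0$. We propose Fast Gradient Descent with Support Testing (FGD-ST), which finds the exact support of a hard thresholding fixed point in $O(Nm\rho)$ gradient evaluations. Here $N$ is the normalized initial objective gap, $m$ bounds the support size, and $\rho$ is a normalized distance to the restricted minimizers. The error then decays as $O(L\|\mathbf z^{(0)}-\mathbf z^*\|^2/k^2)$, where $L$ is the smoothness constant. The result holds for every fixed thresholding step below $1/L$ and needs no gradient bound, strong convexity or nondegeneracy margin. For $N\le m$ and large $\rho$, we prove a matching lower bound for all deterministic first-order methods. At step $1/L$, no finite bound is possible.

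## 1 Introduction

Many sparse learning problems minimize a convex loss plus a penalty on the number of nonzero entries. One example is the subproblem solved for each data point in the Support Regularized Sparse Graph (SRSG) of Sun and Yang [2024]. Their Fast Proximal Gradient Descent with Support Projection (FPGD-SP), which builds on Yang and Yu [2019], has error at most $U^{(k_0)}/(k(k+1))$ after some finite iteration $k_0$. The theorem assumes bounded gradients and a step so small that no index can enter the support. It bounds neither $k_0$ nor $U^{(k_0)}$.

Related accelerated results are also asymptotic. Yang and Li [2023] treat piecewise convex penalties, again after an unspecified $k_0$. Wu et al. [2021] allow every step below $1/L$ and prove convergence of the iterates with the rate $o(k^{-2})$. For nonsmooth losses and structured penalties, Bian et al. [2026] obtain rates of order $1/k$.

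The closest explicit bound is due to Lu [2014], for hard thresholding without acceleration. It requires strong convexity and a positive margin between the threshold and the gradient steps taken at restricted minimizers. Without strong convexity, Lu perturbs the loss and obtains a bound of order at least $\varepsilon^{-1}$ that still depends on a margin. Bounds on the identification time for convex penalties, such as that of Nutini et al. [2019], use similar assumptions.

This paper makes three contributions. First, we show that FPGD-SP can dispense with its gradient bound and small step, but that its $k_0$ is unbounded even on two-variable least squares problems. Second, we propose FGD-ST, which has an explicit $k_0$ and replaces $U^{(k_0)}$ by a constant of the same order as in convex optimization. Third, we prove that this $k_0$ has optimal order and that the range of steps cannot be enlarged. To our knowledge, these are the first matching bounds on the identification time for $\ell^0$ regularized smooth convex minimization without a margin or strong convexity.

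Section 2 recalls FPGD-SP, Section 3 presents FGD-ST, and Section 4 gives the lower bounds. All proofs are in Appendix A. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_t$ is the $t$-th coordinate vector. We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. An *oracle call* returns the value and gradient of the loss at one point.

## 2 Preliminaries: Support Projection and Its Local Rate

We consider
$$
\min_{\mathbf z\in\mathbb R^n}F(\mathbf z)=f(\mathbf z)+\sum_{t\in\mathcal C}w_t\mathbb 1_{z_t\ne0},\tag{1}
$$
where $f$ is convex with $L$-Lipschitz gradient, $\emptyset\ne\mathcal C\subseteq[n]$, and $\tau=\min_{t\in\mathcal C}w_t>0$. The *support* of $\mathbf z$ means $\mathcal S(\mathbf z)=\{t\in\mathcal C:z_t\neq0\}$.

For $S\subseteq\mathcal C$, let $V_S$ be the space of vectors that vanish on $\mathcal C\setminus S$, and let $\mathbb P_S$ be the orthogonal projection onto it. Put
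$$
w(S)=\sum_{t\in S}w_t,\qquad \phi(S)=\min_{V_S}f,\qquad Z_S=\operatorname*{arg\,min}_{V_S}f .
$$
We assume throughout that every $Z_S$ is nonempty. This is automatic for least squares.

Let $\mathcal H_s$ be hard thresholding, which sets $u_t$ to zero when $t\in\mathcal C$ and $|u_t|\le\sqrt{2sw_t}$. Given $0<2\eta\le s$ and $\mathbf v^{(0)}=\mathbf z^{(0)}$, FPGD-SP iterates
$$
\begin{aligned}
\mathbf y^{(k)}&=\tfrac{k-1}{k+1}\mathbf z^{(k-1)}+\tfrac2{k+1}\mathbf v^{(k-1)},\\
\mathbf z^{(k)}&=\mathcal H_s\big(\mathbf y^{(k)}-s\nabla f(\mathbf y^{(k)})\big),\\
\mathbf v^{(k)}&=\mathbb P_{\mathcal S(\mathbf z^{(k)})}\big(\mathbf v^{(k-1)}-\eta k\nabla f(\mathbf y^{(k)})\big).
\end{aligned}
$$
Theorem 3.2 of Sun and Yang [2024] concerns a least squares loss. It assumes $\|\nabla f(\mathbf y^{(k)})\|\le G$ for all $k$ and $s<\min\{2\tau/G^2,1/L\}$. It concludes that the support equals a fixed $S$ from some finite $k_0$ on, and that for $k\ge k_0$ and a minimizer $\mathbf z^*$ with support $S$,
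$$
0\le F(\mathbf z^{(k)})-F(\mathbf z^*)\le\frac{U^{(k_0)}}{k(k+1)},\tag{2}
$$
where $U^{(k_0)}=k_0(k_0-1)\big(F(\mathbf z^{(k_0-1)})-F(\mathbf z^*)\big)+\|\mathbf v^{(k_0-1)}-\mathbf z^*\|^2/\eta$.

## 3 Support Identification in Bounded Time

Our targets are the fixed points of the proximal gradient map, with ties at the threshold resolved either way.

**Definition 3.1.** A point $\mathbf z$ with support $S$ is *$s$-stationary* if $\mathbf z\in Z_S$ and
$$
|z_t|\ge\sqrt{2sw_t}\quad(t\in S),\qquad |\nabla_tf(\mathbf z)|\le\sqrt{2w_t/s}\quad(t\in\mathcal C\setminus S).
$$

Such points are local minimizers of $F$, and the condition becomes stronger as $s$ grows. We measure an instance by three numbers.

**Definition 3.2.** Let $\mathcal A=\{S\subseteq\mathcal C:\phi(S)+w(S)\le F(\mathbf z^{(0)})\}$. An instance has *parameters* $(N,m,\rho)$, with $\rho>0$, if $F(\mathbf z^{(0)})-\min F\le N\tau$ and every $S\in\mathcal A$ satisfies
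$$
|S|\le m,\qquad \operatorname{dist}(\mathbf z^{(0)},Z_S)\le\rho\sqrt{\tau/L}.
$$

Every instance has finite parameters, so this is not an additional assumption. Before changing the algorithm, we examine how far the guarantee for FPGD-SP itself can be improved.

**Proposition 3.3.**

(a) Suppose $0<2\eta<s(1-sL)$. For every instance of (1), the support of FPGD-SP is eventually constant, and (2) holds with an $s$-stationary $\mathbf z^*$. No gradient bound is needed.

(b) For every $k$, there is a two-variable least squares instance with parameters $(3,2,3)$ that satisfies the hypotheses of Sun and Yang with $s=1/8$, and on which FPGD-SP has $k_0>k$ and $F(\mathbf z^{(k)})-F(\mathbf z^*)\ge2$.

### 3.1 Fast Gradient Descent with Support Testing

By part (b), waiting for an entry to cross the threshold can take arbitrarily long. FGD-ST instead tests whether each entry is needed. Its subroutine is the accelerated gradient method on $V_S$, started at $\mathbf z_S^0=\mathbf y^0=\mathbb P_S\mathbf z^{(0)}$:
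$$
\mathbf z_S^r=\mathbb P_S\Big(\mathbf y^{r-1}-\tfrac1{2L}\nabla f(\mathbf y^{r-1})\Big),\qquad
\mathbf y^r=\mathbf z_S^r+\tfrac{r-1}{r+3}(\mathbf z_S^r-\mathbf z_S^{r-1}).\tag{3}
$$
We use three known facts about (3). For every $\mathbf z^*\in Z_S$ and $r\geq1$,
$$
f(\mathbf z_S^r)-\phi(S)\le\frac{9L\|\mathbf z^{(0)}-\mathbf z^*\|^2}{(r+2)^2}\tag{4}
$$
[Su et al., 2016, Theorem 6]. The iterates converge to a point of $Z_S$ [Chambolle and Dossal, 2015]. The left side of (4) is $o(r^{-2})$ [Attouch and Peypouquet, 2016].

**Algorithm 1: A sweep of length $\ell$ and margin $\vartheta$, applied to a pair $(S,\mathbf z)$ with $\mathbf z\in V_S$**

1. Compute $\mathbf z_S^\ell$. Replace $\mathbf z$ by it if it has smaller loss.
2. If some $t\in\mathcal C\setminus S$ has $|\nabla_tf(\mathbf z)|\ge(1+\vartheta)\sqrt{2Lw_t}$, *move* to $(S\cup\{t\},\ \mathbf z-L^{-1}\nabla_tf(\mathbf z)\mathbf e_t)$ and end the sweep.
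3. Compute $\mathbf z^\ell_{S\setminus\{t\}}$ for each $t\in S$. If one of them has loss at most $f(\mathbf z)+(1-\vartheta)w_t$, *move* to $(S\setminus\{t\},\ \mathbf z^\ell_{S\setminus\{t\}})$ and end the sweep.
4. Otherwise the sweep is *idle*.

**Algorithm 2: FGD-ST for a step $0<s<1/L$, with $\delta=1-sL$**

1. Start from $(\mathcal S(\mathbf z^{(0)}),\mathbf z^{(0)})$.
2. Repeat sweeps with $\ell=\lceil12\rho/\delta\rceil$ and $\vartheta=\delta/4$ until one is idle.
3. Continue the run (3) on the final $S$, reporting $\mathbf z_S^\ell,\mathbf z_S^{\ell+1},\dots$

When $\rho$ is unknown, we use an *adaptive version*. In round $q=1,2,\dots$, it repeats sweeps with
$$
\ell_q=2^q,\qquad \vartheta_q=\frac{\delta q}{2(q+1)}
$$
until one is idle, and passes the current pair to the next round. Every second oracle call is spent on a separate run of (3) on the current $S$. That run restarts whenever $S$ changes and supplies the reported point.

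In both versions, $\mathbf z^{(k)}$ denotes the point reported after $k$ oracle calls in total.

**Theorem 3.4.** Let the instance have parameters $(N,m,\rho)$, and let $0<s<1/L$.

(a) The iterates of FGD-ST converge to an $s$-stationary point $\mathbf z^*$ with $F(\mathbf z^*)\le F(\mathbf z^{(0)})$. For all
$$
k\ \ge\ k_0:=\Big(1+\frac{4N}\delta\Big)(m+1)\Big(3+\frac{12\rho}\delta\Big),
$$
we have $\mathcal S(\mathbf z^{(k)})=\mathcal S(\mathbf z^*)$ and
$$
0\le F(\mathbf z^{(k)})-F(\mathbf z^*)\le\frac{9L\|\mathbf z^{(0)}-\mathbf z^*\|^2}{(k-k_0+2)^2}.\tag{5}
$$
The error is also $o(k^{-2})$.

(b) The adaptive version uses none of $N,m,\rho$. It satisfies (a) with $36$ in place of $9$ and
$$
k_0=O\big((1+N/\delta)(m+1)\,\bar\rho\log^2\bar\rho\big),\qquad\bar\rho=2+\rho/\delta .
$$

(c) If $f$ is quadratic, Algorithm 2 can be implemented so that (a) holds with
$$
k_0=1+\big(2+|\mathcal S(\mathbf z^{(0)})|+4N/\delta\big)\big(2+12\rho/\delta\big).
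$$

By (5), the exact support and error $\varepsilon$ are reached within $\lceil k_0+3\|\mathbf z^{(0)}-\mathbf z^*\|\sqrt{L/\varepsilon}\,\rceil$ calls. The nonconvex penalty therefore costs only an additive term that does not depend on $\varepsilon$.

**Key Idea in the Proof of Theorem 3.4.** Suppose some point of $Z_S$ has a penalized entry below the threshold. Deleting that index then lowers $\phi(S)+w(S)$ by at least $\delta\tau$, however close the entry is to the threshold. A violation of the gradient condition has similar slack. Solves of a fixed accuracy can therefore certify that *every* point of $Z_S$ is $s$-stationary, without locating any of them.

Adding and deleting single indices is the classical forward–backward strategy [Zhang, 2011; Soussen et al., 2011; Liu et al., 2014]. Those methods refit exactly, which is possible by linear algebra for least squares but not by finitely many oracle calls in general. It is also known that coordinatewise optimality implies thresholding stationarity [Beck and Eldar, 2013; Hazimeh and Mazumder, 2020]. What we add is exact identification from inexact solves, together with its optimal cost.

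### 3.2 Time Complexity of the SRSG Subproblem

The SRSG subproblem has $f(\mathbf z)=\|\mathbf x_i-\mathbf X\mathbf z\|^2$, where $\mathbf X\in\mathbb R^{d\times n}$ has unit columns and the variable $z_i$ is removed. Its weights lie in $\{\gamma,2\gamma,\dots,K\gamma\}$, where $K$ is the number of nearest neighbors.

Suppose $\mathbf z^{(0)}$ is the $\ell^1$ sparse code of $\mathbf x_i$, with $n_0$ nonzero entries. Then $f(\mathbf z^{(0)})\le f(\mathbf 0)=1$, so $F(\mathbf z^{(0)})\le1+\gamma Kn_0$. Since $f\ge0$, we may take $N=m=\Lambda:=1+1/\gamma+Kn_0$.

With $s=1/(2L)$, part (a) identifies the support in time $O(\Lambda^2(1+\rho)dn)$. Part (c) lowers the number of gradient evaluations to $O(\Lambda(1+\rho))$, at the price of storing and recombining them.

## 4 Lower Bounds

We consider deterministic methods that know the whole instance except $f$, including $L$ and the parameters. They may call the oracle anywhere in $\mathbb R^n$, and they output a set $S\subseteq\mathcal C$. The output is *correct* if it is the support of some $s$-stationary $\mathbf z^*$ with $F(\mathbf z^*)\le F(\mathbf z^{(0)})$. The method need not find $\mathbf z^*$.

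**Theorem 4.1.** Let $\sigma=sL$.

(a) If $0<\sigma<1$, there are $c,C>0$ depending only on $\sigma$ with the following property. Whenever $C\le N\le m$ and $\rho\ge Cm^5$, every deterministic method that makes at most $cNm\rho$ oracle calls is incorrect on some instance with parameters $(N,m,\rho)$.

(b) If $\sigma\ge1$, then for every $T$, every deterministic method that makes at most $T$ oracle calls is incorrect on some instance with parameters $(2,1,3)$.

Together with Theorem 3.4, this shows that the identification time is $\Theta(Nm\rho)$ in the range of (a). It also shows that $k_0$ can be bounded in terms of the parameters exactly when $s<1/L$.

The hard instances are not quadratic, and they use unpenalized coordinates and unequal weights, as (1) permits. We do not claim that Theorem 3.4(c) or the dependence on $\delta$ is optimal.

**Key Idea in the Proof of Theorem 4.1.** We hide $\Theta(N)$ *key* coordinates among many decoys. If a support misses a key, one of $\Theta(m)$ *register* coordinates can be moved below its threshold at no cost. Deleting that coordinate produces a large partial derivative at the missing key. Every correct support must therefore contain all the keys. Testing one register coordinate for one key takes $\Theta(\rho)$ calls, and each call advances at most one test.

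A single test uses the resisting oracle of Nemirovski and Yudin [1983], smoothed in the manner of Guzmán and Nemirovski [2015]. The principle that the first unfinished stage prevents stationarity also appears in Carmon et al. [2020].

## 5 Conclusion

We have replaced the unspecified identification time in the local rate of FPGD-SP by an explicit bound, valid for every smooth convex loss whose restricted minima are attained and every step below $1/L$. The bound is attained by FGD-ST and has optimal order among deterministic first-order methods in the range of Theorem 4.1. Randomized methods, small $\rho$, and the exact complexity for least squares are not settled here.

## A Proofs and More Technical Results

### A.1 Proof of Proposition 3.3

We first recall the standard convex estimate behind (2). Suppose $\mathbf z^{(k-1)},\mathbf v^{(k-1)}\in V_S$ and $\mathcal S(\mathbf z^{(k)})=S$. Let $\mathbf z^*\in Z_S$ and $\mathbf g=\mathbb P_S\nabla f(\mathbf y^{(k)})$. Smoothness gives $f(\mathbf z^{(k)})\le f(\mathbf y^{(k)})-\frac s2\|\mathbf g\|^2$, and convexity gives
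$$
(k+1)\big(f(\mathbf y^{(k)})-\phi(S)\big)\le(k-1)\big(f(\mathbf z^{(k-1)})-\phi(S)\big)+2\langle\mathbf g,\mathbf v^{(k-1)}-\mathbf z^*\rangle .
$$
Multiply by $\eta k$, expand $\|\mathbf v^{(k)}-\mathbf z^*\|^2$, and use $2\eta\le s$. It follows that
$$
\eta k(k+1)\big(f(\mathbf z^{(k)})-\phi(S)\big)+\|\mathbf v^{(k)}-\mathbf z^*\|^2\tag{6}
$$
does not increase at step $k$.

**Part (a).** Let $\mathbf p^{(k)}=\mathbf y^{(k+1)}-\mathbf z^{(k)}$, and now write $\mathbf g=\nabla f(\mathbf y^{(k)})$. If $t\in\mathcal C\setminus\mathcal S(\mathbf z^{(k)})$, the support projection gives $p_t^{(k)}=0$. For every other $t$,
$$
p_t^{(k)}=b_kp_t^{(k-1)}-c_kg_t,\qquad b_k=\frac{k-1}{k+2},\quad c_k=\frac{2(\eta k-s)}{k+2}.
$$
Take $k>1+s/\eta$. Then $0<c_{k-1}\le c_k\le c_k/b_k\le2\eta$, so $1/(b_{k-1}c_{k-1})\ge\max\{b_k/c_k,1/s\}$. Define
$$
E_k=F(\mathbf z^{(k)})+\frac{\|\mathbf p^{(k)}\|^2}{2b_kc_k}.
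$$
By convexity and smoothness,
$$
f(\mathbf z^{(k)})-f(\mathbf z^{(k-1)})\le\sum_t\Big[g_t\big(z_t^{(k)}-z_t^{(k-1)}\big)+\tfrac L2\big(z_t^{(k)}-y_t^{(k)}\big)^2\Big].
$$
We can therefore bound $E_k-E_{k-1}$ one coordinate at a time.

Let $t\in\mathcal C\setminus\mathcal S(\mathbf z^{(k)})$. Then $z_t^{(k)}$ minimizes $\xi\mapsto g_t\xi+(\xi-y_t^{(k)})^2/(2s)+w_t\mathbb 1_{\xi\ne0}$. Comparing with $\xi=z_t^{(k-1)}$ shows that the bracket plus the change in penalty is at most $(p_t^{(k-1)})^2/(2s)$. Since $p_t^{(k)}=0$, the total contribution of $t$ is nonpositive.

For any other $t$, we have $z_t^{(k)}-z_t^{(k-1)}=p_t^{(k-1)}-sg_t$, and the terms in $g_tp_t^{(k-1)}$ cancel. Apart from the change in penalty, the contribution is at most
$$
-\big(s-\tfrac{Ls^2}2-\eta\big)g_t^2=-(1+\kappa)\tfrac s2g_t^2,\qquad\kappa=1-sL-2\eta/s>0 .
$$
The penalty changes only if $t$ has just entered the support. In that case $y_t^{(k)}=0$, so $sg_t^2/2>w_t$, and the total contribution is at most $-\kappa w_t$.

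Since $E_k\ge\min F$, indices enter only finitely often. Hence the support equals some $S$ for all $k\ge k_0-1$, with $k_0$ finite.

By (6), $\mathbf v^{(k)}$ is bounded and $f(\mathbf z^{(k)})\to\phi(S)$. A gradient step on $V_S$ does not increase the distance to a point of $Z_S$, so $\mathbf z^{(k)}$ is bounded as well, and $\mathbf y^{(k+1)}-\mathbf z^{(k)}\to\mathbf 0$. Passing to the limit in the thresholding inequalities shows that any cluster point $\mathbf z^*$ has support $S$ and is $s$-stationary. Now (6) gives (2).

**Part (b).** Take unit vectors with $\langle\mathbf x_1,\mathbf x_2\rangle=1-\varepsilon$, where $0<\varepsilon\le1/2$, and with $\mathbf x_3$ orthogonal to both. Let
$$
f(\mathbf z)=\|\mathbf x_3-z_1\mathbf x_1-z_2\mathbf x_2\|^2,\qquad w_1=w_2=1,\qquad L=4,\qquad\mathbf z^{(0)}=(1,-1).
$$
Every $Z_S$ equals $\{\mathbf 0\}$, and $(3,2,3)$ are valid parameters.

The iterates are multiples of $(1,-1)$. Until both entries are thresholded, their norms are at most $\sqrt2$ by (6), and afterwards they vanish. The hypotheses thus hold with $G=3$ and $s=1/8$. The final support is empty, since otherwise (6) would force $\mathbf z^{(k)}\to\mathbf 0$ with entries of magnitude above the threshold $1/2$.

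For $\varepsilon=0$, all iterates equal $(1,-1)$. By continuity, for small $\varepsilon>0$ the first $k$ iterates have full support. Then $k_0>k$ and $F(\mathbf z^{(k)})\ge3=F(\mathbf 0)+2$. ∎

### A.2 Proof of Theorem 3.4

For $\mathbf z\in V_S$ and $\mathbf z^*\in Z_S$, we have $\langle\nabla f(\mathbf z^*),\mathbf z-\mathbf z^*\rangle=0$. The standard inequality for smooth convex functions [Nesterov, 2004, Theorem 2.1.5] therefore reads
$$
\|\nabla f(\mathbf z)-\nabla f(\mathbf z^*)\|^2\le2L\big(f(\mathbf z)-\phi(S)\big).\tag{7}
$$
In particular, $\nabla f$ takes a single value $\mathbf g^S$ on $Z_S$. Call $S$ *$\nu$-stable* if
$$
|g_t^S|<(1+\nu)\sqrt{2Lw_t}\quad(t\in\mathcal C\setminus S),\qquad
\phi(S\setminus\{t\})>\phi(S)+(1-\nu)w_t\quad(t\in S).
$$
This property is preserved when $\nu$ increases.

**Lemma A.1.** Let $S$ be $(\delta/2)$-stable. Then every $\mathbf z\in V_S$ with $f(\mathbf z)\le\phi(S)+\tau/2$ has support $S$, and every $\mathbf z^*\in Z_S$ is $s$-stationary.

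*Proof.* If $z_t=0$ for some $t\in S$, then $f(\mathbf z)\ge\phi(S\setminus\{t\})>\phi(S)+\tau/2$. This proves the first claim.

For $t\in S$, setting $z_t^*$ to zero gives $\phi(S\setminus\{t\})\le\phi(S)+\frac L2(z_t^*)^2$. Hence $(z_t^*)^2>2(1-\delta)w_t/L=2sw_t$. For $t\in\mathcal C\setminus S$, the inequality $1+\delta/2\le(1-\delta)^{-1/2}$ gives $|g_t^S|<\sqrt{2w_t/s}$. ∎

**Lemma A.2.** Consider a sweep at $S\in\mathcal A$, and suppose $e:=3\rho/(\ell+2)\le1$.

(i) If the sweep is idle, then $S$ is $(\vartheta+e)$-stable.

(ii) If $S$ is $(\vartheta-e)$-stable, then the sweep is idle.

*Proof.* By (4), $f(\mathbf z_{S'}^\ell)\le\phi(S')+e^2\tau$ for every $S'\in\mathcal A$. After line 1 of the sweep we thus have $f(\mathbf z)\le\phi(S)+e^2\tau$, and (7) gives $|\nabla_tf(\mathbf z)-g_t^S|\le e\sqrt{2Lw_t}$. This proves the gradient condition in (i) and excludes a move in line 2 in (ii).

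Let $t\in S$ and $S'=S\setminus\{t\}$. In (i), if $S'\in\mathcal A$, then
$$
\phi(S')\ge f(\mathbf z_{S'}^\ell)-e^2\tau>\phi(S)+(1-\vartheta-e)w_t .
$$
If $S'\notin\mathcal A$, then $\phi(S')+w(S')>\phi(S)+w(S)$, so $\phi(S')>\phi(S)+w_t$.

In (ii),
$$
f(\mathbf z_{S'}^\ell)\ge\phi(S')>\phi(S)+(1-\vartheta+e)w_t\ge f(\mathbf z)+(1-\vartheta)w_t,
$$
so line 3 makes no move. ∎

We now prove the theorem. The quantity $f(\mathbf z)+w(S)$ starts at $F(\mathbf z^{(0)})$, never increases, and is at least $\min F$. An addition lowers it by at least $((1+\vartheta)^2-1)w_t$, and a deletion lowers it by at least $\vartheta w_t$. Both versions have $\vartheta\ge\delta/4$. Hence $S$ always belongs to $\mathcal A$, and there are at most $4N/\delta$ moves. A sweep uses at most $(|S|+1)(\ell+1)+1\le(m+1)(\ell+2)$ calls.

**Part (a).** There are at most $1+4N/\delta$ sweeps, so they end within $k_0$ calls. Since $e\le\delta/4$, the final $S$ is $(\delta/2)$-stable by Lemma A.2(i).

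By (4) and Lemma A.1, every $\mathbf z_S^r$ with $r\ge\ell$ has support $S$. The limit $\mathbf z^*\in Z_S$ also has support $S$ and is $s$-stationary. Moreover, $F(\mathbf z^*)=\phi(S)+w(S)\le F(\mathbf z^{(0)})$.

For $k\ge k_0$, we have $\mathbf z^{(k)}=\mathbf z_S^r$ with $r\ge\ell+k-k_0$, and $F(\mathbf z^{(k)})-F(\mathbf z^*)=f(\mathbf z_S^r)-\phi(S)$. Both rates follow from the facts stated for (3).

**Part (b).** Let $e_q=3\rho/(2^q+2)$. Let $\bar q$ be the least $q\ge1$ with $2^q\ge12\rho(q+1)(q+2)/\delta$. Then $2^{\bar q}=O(\bar\rho\log^2\bar\rho)$ and
$$
2e_{\bar q}\le\frac{\delta}{2(\bar q+1)(\bar q+2)}=\vartheta_{\bar q+1}-\vartheta_{\bar q}.
$$
After round $\bar q$, the set $S$ is $(\vartheta_{\bar q}+e_{\bar q})$-stable. For every $q>\bar q$,
$$
\vartheta_{\bar q}+e_{\bar q}\le\vartheta_q-e_q<\delta/2 .
$$
Thus $S$ is $(\delta/2)$-stable, and all later sweeps are idle by Lemma A.2(ii).

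The sweeps of the first $\bar q$ rounds use at most $B=\lceil(m+1)2^{\bar q+1}(2+4N/\delta)\rceil$ calls. Put $k_0=2B+2^{\bar q+1}$. After $k\ge k_0$ calls, the reporting run on the final $S$ has made at least $2^{\bar q}+\lfloor(k-k_0)/2\rfloor$ steps. We conclude as in (a).

**Part (c).** Write $\nabla f(\mathbf z)=\mathbf A\mathbf z+\mathbf g$. One call at $\mathbf 0$ gives $f(\mathbf 0)$ and $\mathbf g$, and each further call gives one product with $\mathbf A$. Let $\mathbf B=\mathbb P_\emptyset\mathbf A$.

The *seeds* are $\mathbb P_\emptyset\mathbf z^{(0)}$, $\mathbb P_\emptyset\mathbf g$, and the vectors $\mathbf e_t$ for all $t$ that have belonged to $S$ so far. For each new seed $\mathbf u$, store $\mathbf A\mathbf B^j\mathbf u$ for $0\le j\le\ell$. This takes $\ell+1$ calls.

Let $\mathcal K_r$ be the span of the vectors $\mathbf B^j\mathbf u$ with $j\le r$ and $\mathbf u$ a seed. On $\mathcal K_\ell$, both $f$ and $\nabla f$ can be computed from the stored vectors. For $S'\subseteq S$, we have $\mathbb P_{S'}\mathbf z^{(0)}\in\mathcal K_0$, and $\mathbf y\in\mathcal K_r$ implies $\mathbb P_{S'}\nabla f(\mathbf y)\in\mathcal K_{r+1}$. Hence every point evaluated in a sweep lies in $\mathcal K_\ell$, and the sweeps need no other calls. There are at most $2+|\mathcal S(\mathbf z^{(0)})|+4N/\delta$ seeds, which gives the stated $k_0$. ∎

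### A.3 Proof of Theorem 4.1

Replacing $f$ by $\tau f(\sqrt{L/\tau}\,\cdot)$, and rescaling the weights and $\mathbf z^{(0)}$ accordingly, turns an instance with $L=\tau=1$ into a general one with the same $\sigma,N,m,\rho$. We thus take $L=\tau=1$ and $s=\sigma$. We may assume that the method makes exactly $T$ queries.

**Step 1: Moreau envelopes.** Our losses have the form
$$
f(\mathbf z)=\min_{\mathbf p}\big\{P(\mathbf p)+\tfrac12\|\mathbf p-\mathbf z\|^2\big\},
$$
where $P$ is convex and continuous on a compact convex domain and is $+\infty$ elsewhere. Such an $f$ is convex with $1$-Lipschitz gradient. If $\hat{\mathbf p}$ is the minimizer, called the *proximal point*, then $\nabla f(\mathbf z)=\mathbf z-\hat{\mathbf p}$. We use two consequences.

First, if $P$ is replaced by another such function that agrees with it near $\hat{\mathbf p}$, the oracle answer at $\mathbf z$ is unchanged. This holds because local minima of convex functions are global.

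Second, put $P^S(\mathbf p)=P(\mathbf p)+\frac12\sum_{t\in\mathcal C\setminus S}p_t^2$. Minimizing jointly over $\mathbf z\in V_S$ and $\mathbf p$ gives $\phi(S)=\min P^S$. It also shows that the proximal point of any $\mathbf z\in Z_S$ minimizes $P^S$ and satisfies $\mathbf z=\mathbb P_S\hat{\mathbf p}$. So if $S$ is correct, then $P^S$ has a minimizer that is *consistent*, meaning that
$$
|p_t|\ge\sqrt{2\sigma w_t}\quad(t\in S),\qquad|p_t|\le\sqrt{2w_t/\sigma}\quad(t\in\mathcal C\setminus S).
$$

**Step 2: Chains.** Suppose a block $\mathbf v$ of unpenalized variables enters $P$ only through a ball constraint centered at $\mathbf 0$ and one maximum of affine functions, called *pieces*. A piece is *active* at a point if it attains the maximum there. The pieces that involve $\mathbf v$ are grouped into *chains*. The $r$-th piece of a chain is
$$
\omega-r\beta-\Gamma\langle\mathbf u_r,\mathbf v\rangle,\qquad\Gamma>0,\quad\beta>\Gamma^2,
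$$
where $\omega$ is affine in the other variables and is common to the chain. All the vectors $\mathbf u$ of the block are orthonormal, and the dimension of the block exceeds their number by $T$.

Initially all these vectors are *hidden*. At each query, the adversary chooses the hidden vectors anew, orthogonal to the *exposed* vectors and to the $\mathbf v$-blocks of all queries so far, including the current one. It answers with the resulting $P$. It then exposes, and fixes forever, the vectors whose pieces are active at the proximal point.

Let $\mathbf v$ and $\hat{\mathbf v}$ be the blocks of the query and of its proximal point. The optimality condition is
$$
(1+\nu)\hat{\mathbf v}=\mathbf v+\Gamma\sum_{i\text{ active}}\mu_i\mathbf u_i,\qquad\nu\ge0,\quad\mu_i\ge0,\quad\sum_i\mu_i\le1 .
$$
It has two consequences.

- **(C1)** A vector that was hidden when the query arrived has $0\le\langle\mathbf u,\hat{\mathbf v}\rangle\le\Gamma$. Its piece therefore has value less than $\omega$. Since $\beta>\Gamma^2$, only the first hidden piece of a chain can be active.
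- **(C2)** The point $\hat{\mathbf v}$ lies in the span of $\mathbf v$ and the exposed vectors. Vectors that remain hidden are thus orthogonal to it, now and after every later choice. Their pieces keep their values at this proximal point and stay inactive there. By Step 1, earlier answers remain valid.

**Step 3: A term chosen after the output.** Add a separate unpenalized block $\mathbf y$, constrained to the unit ball, with the single chain
$$
Q(\mathbf y)=\max_{r\in[T+1]}\big\{2\Gamma_1^2(T+2-r)-\Gamma_1\langle\mathbf u'_r,\mathbf y\rangle\big\},\qquad\Gamma_1=\tfrac12(T+1)^{-3/2}.
$$
We have $2\Gamma_1^2\le Q(\mathbf 0)\le1/2$, and $Q$ vanishes at $(T+1)^{-1/2}\sum_r\mathbf u_r'$.

From now on $\mathbf p$ denotes the remaining variables. The adversary answers with $P_0(\mathbf p)+Q(\mathbf y)$, where $P_0$ is specified below. By (C1), some $\mathbf u'_r$ is still hidden after $T$ queries. By (C2), $Q\ge2\Gamma_1^2$ at all $T$ proximal points.

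After seeing the output $S$, the adversary may choose any continuous convex $\psi$ with $0\le\psi<2\Gamma_1^2$ on $\operatorname{dom}P_0$. The final loss is the envelope of
$$
P(\mathbf p,\mathbf y)=P_0(\mathbf p)+\max\{Q(\mathbf y),\psi(\mathbf p)\}.
$$
This function agrees with $P_0+Q$ near every proximal point, so it reproduces all the answers. Its minimum over $\mathbf y$ is $P_0+\psi$. By Step 1, if $S$ is correct, then
$$
P_0^S+\psi\text{ has a consistent minimizer, and }\ \min(P_0^S+\psi)+w(S)\le F(\mathbf z^{(0)}).\tag{8}
$$

**Step 4: Proof of part (b).** It suffices to treat $\sigma=1$, because stationarity becomes stronger as $s$ grows. Use one penalized variable $p$ of weight $1$, and let $\mathbf z^{(0)}=\mathbf 0$. With $\xi=\Gamma_1^2/4$, let $P_0=0$ on the domain $[\sqrt2-\xi,\sqrt2+\xi]$.

If the output is $\{1\}$, choose $\psi(p)=2(\xi+p-\sqrt2)$. The only minimizer in (8) is $\sqrt2-\xi$, which is inconsistent. If the output is $\emptyset$, choose $\psi(p)=2(\xi-p+\sqrt2)$. The only minimizer is $\sqrt2+\xi$, which is again inconsistent.

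In both cases $F\ge0$ and $F(\mathbf 0)\le2$. All restricted minimizers are coordinate projections of points of $\operatorname{dom}P$, so they have norm at most $3$. Hence $(2,1,3)$ are valid parameters.

**Step 5: The construction for part (a).** Set
$$
D=8\sigma^{-1/2},\qquad W=50\sigma^{-2},\qquad a=100\sigma^{-3/2}.
$$
These constants satisfy
$$
\sqrt{2/\sigma}<D/4,\qquad D<\sqrt{2\sigma W},\qquad\sqrt{2W/\sigma}=a/10,\qquad D\le a/10,\qquad W\le a^2/2 .
$$
For integers $I,J,\ell\ge2$, to be chosen in Step 8, set
$$
T=J(I-1)\ell-1,\qquad E=1+IW+2a^2J,\qquad\varepsilon=\frac D{4aE},
$$
$$
M=\lceil T/\varepsilon+E\rceil+1,\qquad b=\frac{4a\sqrt{2EM}}D .
$$

The variables $\mathbf p=(\mathbf x,\mathbf q,\mathbf v)$ and the domain of $P_0$ are as follows.

- The *register* $\mathbf x\in\mathbb R^I$ has weights $W$. It satisfies $x_t\le a$ and $\sum_t(a-x_t)\le a$. Thus $x_t\ge0$, and $x_t+x_{t'}\ge a$ for $t\neq t'$.
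- For each $j\in[J]$, *pool* $j$ consists of $M$ variables $q_{ji}\ge0$ of weight $1$, with $\lambda_j:=b^{-1}\sum_iq_{ji}\le1$. In a *closed* pool, all variables obey the cap $q_{ji}\le\varepsilon b$. An *open* pool has a *key* $i_j\in[M]$, whose cap alone is removed, and a distinguished register index $t_j\in[I]$.
- The unpenalized block $\mathbf v$ satisfies $\|\mathbf v\|\le2a\ell$.

The initial point has $\mathbf x=a\mathbf 1$ and all other entries zero. Define the affine functions
$$
\pi_{jt}=\frac12-\frac{x_t}a-\lambda_j-\sum_{j'<j}(1-\lambda_{j'}),\qquad j\in[J],\ t\in[I].
$$
On the domain, $\pi_{jt}\le1/2$. Any two of these functions have a nonpositive sum. For $t\ne t'$, this follows from $x_t+x_{t'}\ge a$. For $j<j'$, the sum contains $-\lambda_j-(1-\lambda_j)$. Hence
$$
\text{at most one }\pi_{jt}\text{ is positive at any point of the domain.}\tag{9}
$$

Each pair $(j,t)$ has a chain with pieces
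$$
a^2\Big(\pi_{jt}-\frac r{8\ell}\Big)-\frac a{4\sqrt\ell}\langle\mathbf u_{jtr},\mathbf v\rangle,\qquad r\in[\ell].
$$
In the notation of Step 2, $\beta=2\Gamma^2$. The pair also has an *end piece*, equal to $a^2(\pi_{jt}-\frac14)$. If pool $j$ is open and $t=t_j$, the end piece is instead
$$
a^2\big(\pi_{jt}-\tfrac12\big)+a(D-q_{ji_j}),
$$
which is smaller on the domain. Let $H$ be the maximum of $0$ and all these pieces. On the domain, put
$$
P_0=H-2a^2\sum_{j}\lambda_j\ \ge\ -2a^2J .
$$

**Step 6: A support that misses a key.**

**Lemma A.3.** Suppose that all pools are open, that $S$ misses a key, and that $\min P_0^S+w(S)\le1+IW$. Then $P_0^S$ has an inconsistent minimizer.

*Proof.* Suppose that all minimizers are consistent, and let $\mathbf p=(\mathbf x,\mathbf q,\mathbf v)$ be one of them. Let $j$ be the first pool whose key is not in $S$.

For $j'<j$ we have $\lambda_{j'}=1$. Otherwise we could increase $\lambda_{j'}$ by a small $\xi>0$ through its key, which lies in $S$. This raises $H$ by at most $a^2\xi$ and lowers the linear term by $2a^2\xi$.

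The hypothesis gives $|S|+\frac12\sum_{t\in\mathcal C\setminus S}p_t^2\le E$. The variables of pool $j$ that lie in $S$ are capped. Applying the Cauchy–Schwarz inequality to the others, we get
$$
\lambda_j\le E\varepsilon+\sqrt{2EM}/b=D/(2a).\tag{10}
$$

For $t\in[I]$ and $\xi\in[0,a]$, let $\mathbf p(t,\xi)$ be the point of the domain with the same $\mathbf q$, with $x_t=\xi$, with all other register entries equal to $a$, and with $\mathbf v=2a\sqrt\ell\sum_r\mathbf u_{jtr}$.

At this point the chain pieces of $(j,t)$ are negative. Every other $\pi_{j't'}$ is negative too, because $x_{t'}=a$ for $t'\ne t$, $\lambda_{j'}=1$ for $j'<j$, and $\lambda_j<1/2$. So only the end piece of $(j,t)$ can be positive, and
$$
H(\mathbf p(t,\xi))=a[\theta_t-\xi]_+,\qquad
\theta_t=\begin{cases}a/4-a\lambda_j,&t\ne t_j,\\ D-a\lambda_j-q_{ji_j},&t=t_j.\end{cases}\tag{11}
$$

If $S$ contains the whole register, then $\mathbf p(t_j,D)$ has $H=0$ and is also a minimizer. It is inconsistent because $D<\sqrt{2\sigma W}$.

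Hence some register index $t$ lies outside $S$, and consistency gives $x_t\le a/10$. The other register entries are then at least $9a/10$, so consistency places them in $S$. The end piece of $(j,t)$ shows that $H(\mathbf p)\ge a[\theta_t-x_t]_+$. Therefore $\mathbf p(t,x_t)$ is also a minimizer, and $x_t$ minimizes $a[\theta_t-\xi]_++\xi^2/2$ over $\xi\in[0,a]$. Since $\theta_t<a$, this forces $x_t=[\theta_t]_+$.

If $t\ne t_j$, then (10) gives $x_t\ge a/4-D/2>a/10$, a contradiction.

If $t=t_j$, consistency gives $q_{ji_j}<D/4$, and (10) then gives $x_t>D/4$. Starting from $\mathbf p(t,x_t)$, increase $q_{ji_j}$ and decrease $x_t$ by the same small $\xi>0$. Formula (11) still applies and shows that $H$ remains zero. The linear term of $P_0$ decreases, and the quadratic term of $P_0^S$ changes by $\xi(q_{ji_j}-x_t)+\xi^2<0$. This contradicts minimality. ∎

**Step 7: The adversary.** All pools start closed, and the vectors are handled as in Step 2. An active piece of $H$ is nonnegative. By (C1), a vector of chain $(j,t)$ can thus be exposed only if $\pi_{jt}>0$ at the proximal point. By (9) and (C1), each query exposes at most one vector of $H$.

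Call a chain *finished* when all its vectors are exposed. Call a pool variable *untouched* if it was below $\varepsilon b$ at every proximal point so far. At most $1/\varepsilon$ variables of a pool reach $\varepsilon b$ at any one point. Every pool therefore always has more than $E$ untouched variables.

As soon as $I-1$ chains of a closed pool $j$ are finished, the adversary opens it. It takes $t_j$ to be the index of the unfinished chain and $i_j$ to be untouched.

Opening a pool in this way preserves all earlier answers. The removed cap was slack at every earlier proximal point. At each such point, (C2) shows that a hidden piece of chain $(j,t_j)$ had value at least $a^2(\pi_{jt_j}-\frac18)$. This exceeds both the old and the new end piece. Hence $P_0$ is unchanged near all these points.

Opening all the pools would take at least $J(I-1)\ell>T$ queries, so some pool is still closed when the method outputs $S$. The adversary now opens every closed pool, each time using an unfinished chain and an untouched variable. If $|S|\le E$, it chooses these keys outside $S$.

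We have $F(\mathbf z^{(0)})\le P(\mathbf z^{(0)})+IW\le1+IW$ for every allowed $\psi$. There are two cases.

- If $\min P_0^S+w(S)>1+IW$, take $\psi=0$. The second condition in (8) fails.
- Otherwise $|S|\le E$, so $S$ misses a key. Lemma A.3 gives an inconsistent minimizer $\bar{\mathbf p}$ of $P_0^S$. Take $\psi$ to be a sufficiently small positive multiple of $\|\mathbf p-\bar{\mathbf p}\|^2$. Then $\bar{\mathbf p}$ is the only minimizer of $P_0^S+\psi$, and the first condition in (8) fails.

In both cases the output is incorrect.

**Step 8: The parameters.** Suppose $\mathbf z$ has $h$ zero register entries. On $\operatorname{dom}P$, the sum of $x_t^2$ over these entries is at least $a^2(h-2)$, because $x_t^2\ge a^2-2a(a-x_t)$. Since $W\le a^2/2$,
$$
F(\mathbf z)\ge-2a^2J+\tfrac{a^2}2[h-2]_++(I-h)W\ge-2a^2J+(I-2)W .
$$
Hence $F(\mathbf z^{(0)})-\min F\le1+2W+2a^2J$.

Since $P\ge-2a^2J$, every $S'\in\mathcal A$ has $|S'|\le E$, and every point of $Z_{S'}$ is within $\sqrt{2E}$ of $\operatorname{dom}P$. The distance from such a point to $\mathbf z^{(0)}$ is therefore at most
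$$
\sqrt{2E}+a+b\sqrt J+2a\ell+1 .\tag{12}
$$

Choose
$$
J=\lfloor N/(4a^2)\rfloor,\qquad I=\lfloor m/(4a^2)\rfloor,\qquad\ell=\lfloor\rho/(4a^2)\rfloor .
$$
If $C$ is large and $C\le N\le m$, the initial gap is at most $N$, and $E\le1+m/8+N/2\le m$.

With implied constants depending only on $\sigma$, we have $T\le m^2\rho$, $M=O(m^3\rho)$ and $b^2J=O(m^5\rho)$. So (12) is at most $\rho/2+O(\sqrt{m^5\rho})$, which is at most $\rho$ when $\rho\ge Cm^5$ and $C$ is large. The instance thus has parameters $(N,m,\rho)$, and $T=J(I-1)\ell-1\ge cNm\rho$. ∎
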